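\documentclass[12pt]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{prop}{Proposition}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Rfn}{\mathrm{Rfn}}
\let\eps=\varepsilon

\begin{document}

\title{Do Random Axioms Help to Prove Consistency?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Here are two ways to get new axioms for Peano arithmetic ($\PA$). We may declare that the axioms accepted so far are consistent, and repeat this step. Or we may toss a coin and accept a statement that is provably true for almost all outcomes. Shen~\cite{shen} showed that the second way is useless for proving a fixed statement: if $\PA$ does not prove it, the chance of success never exceeds the risk we agree to take. He also showed that random axioms shorten some proofs superpolynomially, unless $\mathrm{NP}=\mathrm{PSPACE}$. In this note we examine how far these two results can be taken.

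The first one fails when the two ways are combined. If $\alpha$ consistency steps are allowed, the chance to prove a fixed statement that these steps alone do not give can be $w(\alpha)+1$ times the risk, where $w(\alpha)$ is the sum of the coefficients in the Cantor normal form of $\alpha$. This factor is optimal (Proposition~\ref{factor}), and we also find the exact factor for getting beyond each higher level (Proposition~\ref{general}). The second result becomes unconditional for a specially constructed polynomial-time axiomatization of $\PA$ (not the usual one), where one random incompressibility axiom gives an exponential speed-up. In particular, this theory has probabilistic proofs of size $O(n)$ that it contains no contradiction shorter than $2^n$ (Proposition~\ref{speedup}).

\section{Two kinds of new axioms}

Let us recall the rule from~\cite{shen}. Suppose that for some formula $R(x)$, number $N$ and rational $\delta$ the axioms accepted so far prove the \emph{counting statement}: ``$R(x)$ fails for at most $\delta2^N$ strings $x$ of length $N$''. Then we may make a \emph{random step}: choose an $N$-bit string $r$ uniformly, accept $R(r)$, and pay $\delta$. The main example is the \emph{incompressibility axiom} $C(r)\ge N-k$, where $C$ is plain Kolmogorov complexity; it costs $2^{-k}$. A \emph{proof strategy} is a finite tree that prescribes the next step for every outcome. Its \emph{capital} $\eps>0$ bounds the total payment along each branch.

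Two facts about this rule are proved in~\cite{shen} and in the expanded paper by Bienvenu, Romashchenko, Shen, Taveneaux and Vermeeren~\cite[Theorems 3 and 4]{brstv}. The first is \emph{conservation}: a sentence proved with probability greater than $\eps$ has an ordinary proof. The proof obtained in this way is exponentially longer. The second fact is that a polynomial bound here would imply $\mathrm{NP}=\mathrm{PSPACE}$. We know of no earlier work that combines the rule with consistency axioms, and of no earlier unconditional exponential lower bound for eliminating it from arithmetical proofs.

So we ask: \emph{do random axioms help to prove consistency statements?} The answers are as follows:
\begin{itemize}
\item yes, they can replace some steps of iterated consistency, even at negligible risk if the number of steps is chosen suitably (Propositions~\ref{factor} and~\ref{general});
\item no, incompressibility axioms cannot be used for this purpose (Proposition~\ref{universal}); but
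\item yes, for a suitable axiomatization they shorten proofs of finite consistency statements exponentially (Proposition~\ref{speedup}).
\end{itemize}

\section{How to skip a step}

We write $\Box\theta$ for the standard sentence ``$\theta$ is provable in $\PA$''. Then $\Diamond\theta=\lnot\Box\lnot\theta$ says that $\PA+\theta$ is consistent. If $\theta$ is the conjunction of the axioms added so far, a consistency step replaces it by $\theta\land\Diamond\theta$. Starting from $c_0=\top$, we get the sentences $c_{i+1}=c_i\land\Diamond c_i$. By G\"odel's second theorem, $m-1$ steps are not enough to prove $c_m$.

Let $m=2^k$, and consider the implications
$$c_0\to c_1,\quad c_1\to c_2,\quad\ldots,\quad c_{m-1}\to c_m.$$
Each $c_i$ implies the preceding ones, so $\PA$ proves that \emph{at most one of these implications is false}. Hence we may choose one of them at random, say $c_i\to c_{i+1}$, and accept it for the price $2^{-k}$. Now make $m-1$ consistency steps. The first $i$ steps give $c_i$, the random axiom gives $c_{i+1}$, and the remaining $m-1-i$ steps give $c_m$. The same sentence $c_m$ is obtained \emph{for every outcome}.

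The conservation argument does not apply because a consistency step uses the random axiom also inside $\Diamond$. We will see that this example is optimal, and that the exact bounds for transfinite iterations come from the same idea.

\section{Iterated consistency}

Fix a primitive recursive well-ordering with more than one element, such that $\PA$ proves it to be a linear order with least element $0$. Its elements serve as exponents. By an \emph{ordinal} we mean a Cantor normal form
$$\alpha=\omega^{\gamma_1}+\ldots+\omega^{\gamma_n},\qquad \gamma_1\ge\ldots\ge\gamma_n,$$
and we put $w(\alpha)=n$. Any computable ordinal can be covered in this way. Comparison and addition are defined by the usual rules. The \emph{natural sum} $\alpha\oplus\beta$ is obtained by merging the two lists of terms. The following facts concern finite sequences and are provable in $\PA$ without transfinite induction:
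\begin{itemize}
\item the order is linear, and $\xi<\alpha+\beta$ if and only if $\xi<\alpha$ or $\xi=\alpha+\zeta$ for some $\zeta<\beta$;
\item $\oplus$ is strictly increasing in each argument, and $\xi,\zeta<\omega^\gamma$ implies $\xi\oplus\zeta<\omega^\gamma$.
\end{itemize}

The fixed-point theorem provides a formula $D_\xi\theta$, whose arguments are an ordinal $\xi$ and the code of a sentence $\theta$, such that provably in $\PA$, for all $\xi$,
$$D_\xi\theta\leftrightarrow(\forall\zeta<\xi)\,\Diamond\theta^\zeta,\qquad\text{where $\theta^\zeta$ abbreviates }\theta\land D_\zeta\theta.$$
This is the usual definition, see, e.g.,~\cite{mw}. As always, variables under $\Box$ and $\Diamond$ are replaced by the corresponding numerals. The sentence $\theta^\alpha$ is the result of $\alpha$ consistency steps applied to $\theta$, and we let $c_\alpha=\top^\alpha$. Note that limit levels are single sentences too: $c_\omega$ says that all finite levels are consistent.

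It is immediate that, provably, $\theta^0\leftrightarrow\theta$, $\theta^{\xi+1}\leftrightarrow\theta^\xi\land\Diamond\theta^\xi$, and $\theta^\xi\to\theta^\zeta$ for $\zeta\le\xi$. If $\theta$ is true, then all $\theta^\alpha$ are true, by transfinite induction. In particular, $\PA+c_\alpha$ is consistent and does not prove $c_{\alpha+1}$.

We call a formula \emph{universal} if it is provably equivalent to a $\Pi_1$ formula. All $D_\alpha\theta$ and $c_\alpha$ are universal. For a universal sentence $F$, provable $\Sigma_1$-completeness gives $\PA\vdash\Diamond F\to F$.

\begin{prop}[iteration]\label{iteration}
Let $\theta,\psi$ be sentences, let $\alpha,\beta$ be ordinals, and let $\lambda=\omega^\gamma$.

\textup{(a)} If $\PA\vdash\theta\to\psi$, then $\PA\vdash D_\alpha\theta\to D_\alpha\psi$, and so $\PA\vdash\theta^\alpha\to\psi^\alpha$.

\textup{(b)} $\PA\vdash(\theta^\alpha)^\beta\leftrightarrow\theta^{\alpha+\beta}$. If $\beta>0$, then also $\PA\vdash D_\beta(\theta^\alpha)\leftrightarrow D_{\alpha+\beta}\theta$.

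\textup{(c)} $\PA\vdash D_\lambda(\theta\lor\psi)\to D_\lambda\theta\lor D_\lambda\psi$.
\end{prop}

Transfinite induction may be unavailable in $\PA$, so we use L\"ob's theorem: to prove a sentence $H$, it is enough to derive it in $\PA$ from $\Box H$.

(a) Let $H$ be $\forall\xi\,(D_\xi\theta\to D_\xi\psi)$. From $\Box H$ we get $\Box(\theta^\zeta\to\psi^\zeta)$, and hence $\Diamond\theta^\zeta\to\Diamond\psi^\zeta$, for all $\zeta$. This gives $H$.

(b) Let $H$ be $(\forall\xi>0)\,(D_\xi(\theta^\alpha)\leftrightarrow D_{\alpha+\xi}\theta)$. It provably implies $(\theta^\alpha)^\xi\leftrightarrow\theta^{\alpha+\xi}$ for all $\xi$: the case $\xi=0$ is trivial, and otherwise we use that $D_{\alpha+\xi}\theta$ implies $D_\alpha\theta$. So, assuming $\Box H$, for $\xi>0$ we have
$$D_\xi(\theta^\alpha)\ \leftrightarrow\ (\forall\zeta<\xi)\,\Diamond\theta^{\alpha+\zeta}\ \leftrightarrow\ D_{\alpha+\xi}\theta.$$
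For the second equivalence, note that the case $\zeta=0$ takes care of all ordinals below $\alpha$. Thus $H$ is provable, and both claims follow.

(c) Let $H$ say that, for all $\xi$ and $\zeta$,
$$\Box\lnot\theta^\xi\land\Box\lnot\psi^\zeta\ \to\ \Box\lnot(\theta\lor\psi)^{\xi\oplus\zeta}.$$
We first check in $\PA$ that the five assumptions
$$H,\qquad\lnot\theta^\xi,\qquad\lnot\psi^\zeta,\qquad\Box\lnot\theta^\xi,\qquad\Box\lnot\psi^\zeta$$
imply $\lnot(\theta\lor\psi)^{\xi\oplus\zeta}$. Suppose that $(\theta\lor\psi)^{\xi\oplus\zeta}$ holds. By symmetry we may assume $\theta$. Then $D_\xi\theta$ is false, so $\Box\lnot\theta^{\xi'}$ for some $\xi'<\xi$. Now $H$ gives $\Box\lnot(\theta\lor\psi)^{\xi'\oplus\zeta}$. This contradicts $D_{\xi\oplus\zeta}(\theta\lor\psi)$, since $\xi'\oplus\zeta<\xi\oplus\zeta$.

Next assume $\Box H$, $\Box\lnot\theta^\xi$ and $\Box\lnot\psi^\zeta$. Since $\Box\varphi$ implies $\Box\Box\varphi$, all five assumptions hold under $\Box$, and so does their consequence. We have derived $H$ from $\Box H$, so $H$ is provable.

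Finally, if both $D_\lambda\theta$ and $D_\lambda\psi$ fail, the premise of $H$ holds for some $\xi,\zeta<\lambda$. Since $\xi\oplus\zeta<\lambda$, the sentence $D_\lambda(\theta\lor\psi)$ fails too. (End of proof.)

\section{Mixed strategies: soundness}

Consider a finite tree with a sentence $\theta_v$ at each vertex $v$, and $\top$ at the root. At an inner vertex one of two steps is made.
\begin{itemize}
\item A \emph{random step} of cost $\delta$. The counting statement for $R$, $N$, $\delta$ is provable in $\PA+\theta_v$, and the $2^N$ equiprobable sons carry the sentences $\theta_v\land R(r)$.
\item A \emph{consistency step} of length $\beta$. The only son carries $\theta_v^\beta$.
\end{itemize}
We call the tree an \emph{$(\eps,\alpha)$-strategy} if on each branch the sum of the costs is at most $\eps$ and the ordinal sum of the lengths (in their order on the branch) is at most $\alpha$. The two kinds of steps may alternate, and may depend on earlier outcomes. The strategy \emph{proves} $F$ at a leaf $\ell$ if $\PA+\theta_\ell\vdash F$. For $\alpha=0$ these are the strategies of~\cite{shen}. Without random steps they prove exactly the theorems of $\PA+c_\alpha$.

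The next proposition moves all the random steps to the beginning.

\begin{prop}[normal form]\label{normal}
One can assign a sentence $\eta_\ell$ to each leaf $\ell$ of an $(\eps,\alpha)$-strategy so that

\textup{(a)} $\PA\vdash\eta_\ell^\alpha\to\theta_\ell$;

\textup{(b)} for every model $M$ of $\PA$, the probability that $\eta_\ell$ is false in $M$ is at most $\eps$.
\end{prop}

Let $\eta_\ell$ be the conjunction of the implications $\theta_v\to R(r)$ over all random steps on the way to~$\ell$. For a vertex $v$ on this branch, let $\alpha_v$ be the total length used before $v$. We show by induction along the branch that $\PA\vdash\eta_\ell^{\alpha_v}\to\theta_v$. At a random step, use the corresponding conjunct of $\eta_\ell$. At a consistency step of length $\beta$, Proposition~\ref{iteration} shows that $\eta_\ell^{\alpha_v+\beta}$ implies $(\eta_\ell^{\alpha_v})^\beta$, which implies $\theta_v^\beta$. Since $\alpha_\ell\le\alpha$, we get (a).

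For (b), consider a random step of cost $\delta_v$ at $v$. If $\theta_v$ is false in $M$, the new conjunct is true in $M$. Otherwise the counting statement holds in $M$, and the new conjunct is false there with conditional probability at most $\delta_v$. So the total probability is at most $\sum_v\Pr[v\text{ is visited}]\,\delta_v$. This is the expected payment, which is at most $\eps$. (End of proof.)

Taking the standard model as $M$, we see that mixed strategies are safe: with probability at least $1-\eps$ all their axioms are true.

\section{Chains of models}

For $\alpha=0$ conservation follows at once from Proposition~\ref{normal}: take a model where $F$ is false. In general we need $w(\alpha)+1$ models instead of one.

\begin{prop}[chain]\label{chain}
Let $\beta=\lambda_0+\ldots+\lambda_{n-1}$, where $\lambda_0\ge\ldots\ge\lambda_{n-1}$ are powers of $\omega$, and let $M$ be a model of $\PA+\theta^\beta$. There are models $M_0,\ldots,M_n=M$ of $\PA+\theta$ such that

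\textup{(a)} a universal sentence true in $M_j$ is true in all later models;

\textup{(b)} for every sentence $\eta$ and every $j\le n$ we have $M_j\models D_{\tau_j}\eta$, where $\tau_j$ is the sum of those $\lambda_i$ for which $i<j$ and $M_i\models\eta$.
\end{prop}

Here and below the terms are added in the order of their indices. Put $\sigma_j=\lambda_0+\ldots+\lambda_{j-1}$. We construct the models from $M_n$ downwards, so that $M_j\models\theta^{\sigma_j}$ and, for all sentences $\psi$,
$$M_j\models\psi\quad\Longrightarrow\quad M_{j+1}\models D_{\lambda_j}\psi.\eqno(*)$$
Suppose that $M_{j+1}$ is chosen. It satisfies $D_{\lambda_j}(\theta^{\sigma_j})$ by Proposition~\ref{iteration}(b). Let $I$ be the set of all $\psi$ such that $D_{\lambda_j}\psi$ is false in $M_{j+1}$. This set contains $\bot$, and is closed under disjunction by Proposition~\ref{iteration}(c). By Proposition~\ref{iteration}(a), it contains no consequence of $\PA+\theta^{\sigma_j}$. Therefore the theory $\PA+\theta^{\sigma_j}+\{\lnot\psi:\psi\in I\}$ is consistent, and any of its models can serve as $M_j$.

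Claim (a) follows from $(*)$, since $D_{\lambda_j}\psi$ implies $\Diamond\psi$, which implies $\psi$ when $\psi$ is universal.

We prove (b) by induction on $j$; for $j=0$ it is trivial. If $\eta$ is false in $M_j$, then $\tau_{j+1}=\tau_j$, and we apply (a) to $D_{\tau_j}\eta$. If $\eta$ is true in $M_j$, then $M_j\models\eta^{\tau_j}$. By $(*)$ we get $M_{j+1}\models D_{\lambda_j}(\eta^{\tau_j})$, that is, $M_{j+1}\models D_{\tau_j+\lambda_j}\eta$. (End of proof.)

\section{What remains of conservation?}

\begin{prop}[the optimal factor]\label{factor}
If an $(\eps,\alpha)$-strategy proves a sentence $F$ with probability greater than $(w(\alpha)+1)\,\eps$, then $\PA+c_\alpha\vdash F$.

On the other hand, $(\eps,\alpha)$-strategies prove the consistency of $\PA+c_\alpha$ with probability arbitrarily close to $\min\{1,(w(\alpha)+1)\eps\}$, and with probability $1$ if $(w(\alpha)+1)\eps>1$.
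\end{prop}

The factor is $1$ for $\alpha=0$, which is Shen's theorem. It is not monotone in $\alpha$: it equals $1001$ for $\alpha=1000$, but only $2$ for $\alpha=\omega$ or $\alpha=\omega^\omega$.

We prove a more general statement, about getting beyond any level $\beta\ge\alpha$. Let $\mu=\lambda_0+\ldots+\lambda_n$ be a Cantor normal form. Call a set $K\subseteq\{0,\ldots,n\}$ a \emph{shortcut} for $(\alpha,\mu)$ if deleting the terms with indices in $K$ leaves an ordinal that is at most $\alpha$. Give the shortcuts nonnegative weights $y_K$ such that
$$\sum_{K\ni j}y_K\le1\quad\text{for every }j,$$
and let $\rho(\alpha,\mu)$ be the maximal possible total weight. If $\mu\le\alpha$, the empty set is a shortcut and $\rho=\infty$. Define $\rho^*(\alpha,\mu)$ in the same way, allowing all sets that contain $n$ in addition to the shortcuts.

\begin{prop}[higher levels]\label{general}
Let $\alpha\le\beta$ and $\rho=\rho(\alpha,\beta+1)$.

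\textup{(a)} If $F$ is universal and $\PA+c_\beta\nvdash F$, then no $(\eps,\alpha)$-strategy proves $F$ with probability greater than $\rho\eps$.

\textup{(b)} For $F=c_{\beta+1}$, some $(\eps,\alpha)$-strategies with one random step achieve probability arbitrarily close to $\min\{1,\rho\eps\}$, and probability $1$ if $\rho\eps>1$.

\textup{(c)} With $\rho^*(\alpha,\beta+1)$ in place of $\rho$, claim \textup{(a)} holds for arbitrary sentences $F$, and claim \textup{(b)} holds for $F=(c_\beta\to c_{\beta+1})$.
\end{prop}

Proposition~\ref{factor} is the case $\beta=\alpha$. Indeed, deleting any term of $\alpha+1$ makes it smaller, so the shortcuts are exactly the nonempty sets, and $\rho=\rho^*=w(\alpha)+1$.

Let us start with the upper bounds. Write $\beta+1=\lambda_0+\ldots+\lambda_n$, where $\lambda_n=1$. Take a model $M$ of $\PA+c_\beta+\lnot F$, and the chain $M_0,\ldots,M_n=M$ given by Proposition~\ref{chain} for $\theta=\top$. For a leaf $\ell$, take $\eta=\eta_\ell$ from Proposition~\ref{normal} and put
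$$K_\ell=\{j:\eta\text{ is false in }M_j\}.$$
Each $j$ belongs to this random set with probability at most $\eps$. Let $\tau$ be the sum of $\lambda_j$ over $j<n$, $j\notin K_\ell$. We know that $M\models D_\tau\eta$. Suppose that $F$ is proved at $\ell$, so that $\PA\vdash\eta^\alpha\to F$.
\begin{itemize}
\item Let $n\notin K_\ell$. Then $M\models\eta^\tau$. Since $F$ is false in $M$, we have $\tau<\alpha$. So $\tau+\lambda_n\le\alpha$, and $K_\ell$ is a shortcut.
\item Let $n\in K_\ell$, and let $F$ be universal. If $\tau>\alpha$, then $M$ satisfies $\Diamond\eta^\alpha$, hence $\Diamond F$, hence $F$, which is impossible. So $\tau\le\alpha$, and again $K_\ell$ is a shortcut.
\end{itemize}
Thus the numbers $y_K=\Pr[F\text{ is proved and }K_\ell=K]/\eps$ are admissible weights in the definition of $\rho^*$, and also in the definition of $\rho$ if $F$ is universal. Their sum is the probability of success divided by $\eps$. This gives both upper bounds.

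Now we construct the strategies. Put $\sigma_j=\lambda_0+\ldots+\lambda_{j-1}$, and let $B_j$ be the implication $c_{\sigma_j}\to c_{\sigma_{j+1}}$, for $j=0,\ldots,n$. As in our first example, $\PA$ proves that at most one $B_j$ is false. For a set $K$, let $B_K$ be the conjunction of $B_j$ over $j\in K$, and let $\tau_j$ be the sum of $\lambda_i$ over $i<j$, $i\notin K$. By induction on $j$,
$$\PA\vdash(B_K)^{\tau_j}\to c_{\sigma_j}\qquad(j=0,\ldots,n+1).$$
Indeed, for $j\in K$ the induction step uses $B_j$. For $j\notin K$ we apply $\lambda_j$ consistency steps to both sides and use Proposition~\ref{iteration}(a,b). So if $K$ is a shortcut, $(B_K)^\alpha$ implies $c_{\beta+1}$. If $K$ contains $n$, then $B_K$ already implies $c_\beta\to c_{\beta+1}$.

Assign a set $K(r)$ to each $N$-bit string $r$, so that every $j$ belongs to $K(r)$ with probability at most $\delta$, where $\delta\le\eps$. Let $R(x)$ be the conjunction of the formulas $x=r\to B_{K(r)}$ over all $r$. The counting statement is provable by cases: if $B_j$ is the false implication, then $R(r)$ fails only when $j\in K(r)$. Make this random step, and then a consistency step of length $\alpha$. We succeed whenever $K(r)$ is one of the allowed sets.

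It remains to choose the distribution of $K(r)$. Take optimal weights $y_K$ and a number $t<\eps$ with $t\rho\le1$. Give the set $K$ probability $ty_K$, and give the rest to the empty set. The probability of success is $t\rho$, and each $j$ is covered with probability at most $t<\eps$. So we can make all the probabilities dyadic by an arbitrarily small perturbation. If $\rho\eps>1$, we take $t=1/\rho$ and keep the probability of the empty set equal to $0$. The same applies to $\rho^*$. (End of proof.)

The factor $\rho$ can be computed directly from the normal forms.

\begin{prop}[formula]\label{formula}
Let $\alpha<\mu$, and let $\lambda$ be the first term of $\mu$. Write $\mu=\lambda a+\mu'$ and $\alpha=\lambda(a-d)+\alpha'$, where $a\ge d\ge0$ are integers and $\mu',\alpha'<\lambda$. Then, with the convention $a/0=\infty$,
$$\rho(\alpha,\mu)=\min\Bigl\{\frac ad,\ \frac{a+\rho(\alpha',\mu')}{d+1}\Bigr\}.$$
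\end{prop}

Write $\rho$ and $\rho'$ for the two factors. There are two types of shortcuts. Those of the first type contain more than $d$ of the $a$ leading terms. Those of the second type consist of exactly $d$ leading terms and a shortcut for $(\alpha',\mu')$. If the second type has total weight $x$ in an optimal solution, then $x\le\rho'$. Adding the constraints for the leading terms, we get $d\rho\le a$ and $(d+1)\rho-x\le a$. This is the upper bound.

Conversely, give the second type total weight $x=\min\{\rho',a/d\}$, using a scaled solution for $(\alpha',\mu')$ and all $d$-element sets of leading terms equally. Spread the weight $(a-dx)/(d+1)$ equally over the $(d+1)$-element sets of leading terms. (If $d=a$, there are no such sets. But then $x=1$, since always $\rho'\ge1$, and this weight is zero.) All the constraints hold, and the total weight $(a+x)/(d+1)$ is the required minimum. (End of proof.)

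For example, $\rho(k,m)=m/(m-k)$ for finite $k<m$. So $k$ consistency steps can prove $c_m$ with certainty if $m<k/(1-\eps)$, and cannot if $m>k/(1-\eps)$. The gain may also be an arbitrarily large computable ordinal: any capital above $1/m$ is enough to reach level $\omega^\gamma m+1$ with certainty in $\omega^\gamma(m-1)+1$ steps.

\section{Incompressibility axioms and reflection}

Our random axioms are Boolean combinations of universal sentences. Universal sentences alone, and in particular incompressibility axioms, would not be enough.

\begin{prop}[universal axioms]\label{universal}
Assume that all formulas $R(x)$ in an $(\eps,\alpha)$-strategy are universal. If it proves $F$ with probability greater than $\eps$, then $\PA+c_\alpha\vdash F$.
\end{prop}

We prove the following by induction from the leaves: if every branch below $v$ has cost at most $\eps'$ and length at most $\alpha'$, and $\PA+\theta_v^{\alpha'}\nvdash F$, then the probability of success from $v$ is at most $\eps'$. At a leaf this probability is $0$. At a consistency step of length $\beta$, write $\alpha'=\beta+\alpha''$ and use Proposition~\ref{iteration}(b).

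At a random step of cost $\delta$, apply Proposition~\ref{chain} to a model $M$ of $\PA+\theta_v^{\alpha'}+\lnot F$. Since $M_0\models\theta_v$, the axiom $R(r)$ holds in $M_0$ with probability at least $1-\delta$. In this case it holds in all $M_j$, being universal. Then $M\models(\theta_v\land R(r))^{\alpha'}$, and the induction hypothesis applies to this son with $\eps'-\delta$. The total probability is at most $\delta+(\eps'-\delta)$. (End of proof.)

One may also keep the original criterion, ``probability greater than $\eps$'', and ask which sentences satisfy it. For finitely many consistency steps the answer is a familiar theory. The \emph{local reflection} schema $\Rfn$ consists of all sentences $\varphi\to\Diamond\varphi$ (equivalently, $\Box\varphi\to\varphi$).

\begin{prop}[reflection]\label{reflection}
A sentence $F$ is proved with probability greater than $\eps$ by some $(\eps,k)$-strategy, for some $\eps$ and some finite $k$, if and only if $\PA+\Rfn\vdash F$. One random step and $k=1$ always suffice.
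\end{prop}

If $M$ is a model of $\PA+\Rfn+\lnot F$, then $M\models\eta\to\eta^k$ for every $\eta$. So $F$ can be proved only at the leaves where $\eta_\ell$ is false in $M$, and Proposition~\ref{normal} bounds their probability by $\eps$.

Conversely, let $F$ follow from the instances of reflection for $\varphi_1,\ldots,\varphi_N$. Let $R(x)$ say that $x$ is the string of truth values of these $N$ sentences. Provably, exactly one string satisfies $R$, so the random step costs $1-2^{-N}$. For each $r$ and $i$, the axiom $R(r)$ provably implies either $\lnot\varphi_i$ or $\varphi_i$. In the second case $\Diamond R(r)$ implies $\Diamond\varphi_i$. Hence $R(r)\land\Diamond R(r)$ implies all $N$ instances, and $F$ is proved with probability $1$. (End of proof.)

\section{Exponential size proofs}

We now return to strategies with random steps only, and count symbols. Proofs are Hilbert-style sequences of formulas, numerals are binary, and strings are identified with numbers in the usual way. As in~\cite{shen}, the \emph{size} of a strategy is the maximal total length of the formulas on a branch, with all deductions written out. As in~\cite{brstv}, the decompressor defining $C$ is provably optimal: for each decompressor $E$ there is a constant $c$ such that $\PA\vdash\forall x\,(C(x)\le C_E(x)+c)$.

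Let $\Con_T(n)$ say that no proof of $0=1$ in the theory $T$ is shorter than $2^n$. The finite version of G\"odel's second theorem, due to Friedman and Pudl\'ak (see~\cite[Theorem 3.1]{pudlak}), gives the following in this notation. If $T$ is a consistent extension of $\PA$ with a polynomial-time decidable set of axioms, then the $T$-proofs of $\Con_T(n)$ have length $2^{\Omega(n)}$. For probabilistic proofs this theorem is false.

\begin{prop}[unconditional speed-up]\label{speedup}
Let $U$ be a consistent polynomial-time decidable set of arithmetical axioms that includes those of $\PA$. There is a polynomial-time decidable set of axioms $T\supseteq U$ with the same theorems as $U$, and there are $\PA$-provable sentences $G_n$, such that

\textup{(a)} every ordinary $T$-proof of $G_n$ has length at least $2^n$;

\textup{(b)} for each fixed $k$, both $G_n$ and $\Con_T(n)$ are proved with probability $1$ by a strategy over $T$ of size $O(n)$ with capital $2^{-k}$. Its only random axiom is $C(r)\ge|r|-k$, where $|r|=n+k+O(1)$.
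\end{prop}

The idea is to add, for every number $x$, an axiom that says roughly: ``if there is a contradiction, then I am used in its first proof''. These axioms are harmless, since the ones used in that proof would be true. But a short proof uses few axioms, so a short contradiction would make almost all of them false. Therefore one axiom chosen at random is enough to exclude it.

Here are the details. For a code $a$ of a formula with one free variable, let $T_a$ consist of $U$ and all numerical instances of this formula. By the fixed-point theorem, choose $G(a,n)$ such that $\PA$ proves, for all $a$ and $n$,
$$G(a,n)\ \leftrightarrow\ \text{the sentence $G(\bar a,\bar n)$ has no $T_a$-proof shorter than $2^n$}.$$
Call $\pi$ \emph{$a$-bad} if it is a $T_a$-proof of $0=1$, or if for some $n$ it is a $T_a$-proof of $G(\bar a,\bar n)$ shorter than $2^n$. This relation is primitive recursive. Order proofs by length and then lexicographically. Applying the fixed-point theorem again, choose a formula $A(x)$ with code $a$, in which $x$ occurs free, such that $\PA$ proves, for all $x$,
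$$A(x)\ \leftrightarrow\ \forall\pi\,\bigl[\,|\pi|\le x\ \land\ \pi\text{ is the first $a$-bad proof}\ \to\ A(\bar x)\text{ is a line of }\pi\,\bigr].$$
Put $T=T_a$ and $G_n=G(\bar a,\bar n)$, and say ``bad'' for ``$a$-bad''. The axioms of $T$ are recognizable in polynomial time. The sentences $A(\bar x)$ and $G_n$ express primitive recursive facts, so $\PA$ proves them when they are true and refutes them when they are false.

\emph{There are no bad proofs.} Otherwise, let $\pi$ be the first one. Every axiom $A(\bar x)$ that is a line of $\pi$ is true by definition, hence provable in $\PA$. So the last line of $\pi$ is a theorem of $U$. This line is either $0=1$ or a sentence $G_n$ that is false because of $\pi$. In both cases $\PA$ refutes it, contrary to the consistency of $U$.

It follows that all $A(\bar x)$ are true and provable in $\PA$, so $T$ has the same theorems as $U$. It also follows that (a) holds. So each $G_n$ is true and provable in $\PA$.

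For (b), consider the following decompressor $E$. On input $0p$ it outputs the number whose binary representation is $p$. On input $1p$ it searches for the first bad proof, and if the line with binary number $p$ in that proof is $A(\bar x)$, it outputs $x$.

Now reason in $\PA$. Suppose that $G(\bar a,n)$ or $\Con_T(n)$ is false. Then the first bad proof $\pi$ exists, and $|\pi|<2^n$. If $A(x)$ holds, then either $x<|\pi|<2^n$, or $A(\bar x)$ is one of the fewer than $2^n$ lines of $\pi$. In both cases $C_E(x)\le n+1$. Thus, for some constant $c$,
$$\PA\vdash\forall n\,\forall x\,\bigl[A(x)\land C(x)\ge n+c\ \to\ G(\bar a,n)\land\Con_T(n)\bigr].\eqno(**)$$

The strategy chooses a string $r$ of length $n+c+k$ and accepts $C(r)\ge n+c$ for the price $2^{-k}$. It then writes down the axiom $A(\bar r)$ of $T$ and applies $(**)$. The counting statement is an instance of one fixed theorem of $\PA$, and $(**)$ is another fixed theorem. The equalities needed between the numerals for $n$, $n+c$ and $n+c+k$ have proofs of size polynomial in $\log n$. What remains is a constant number of formulas of length $O(n)$. (End of proof.)

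So, over this theory, eliminating the random axiom from a strategy of size $s$ may require length $2^{\Omega(s)}$. The conservation proof in~\cite{shen} combines just over $\delta2^N$ outcomes into a disjunction. Here this means $2^{n+c}+1$ outcomes, so the lower bound (a) is within a constant factor of their number.

\textbf{Remark}. The axioms of $T$ were made for the purpose. If we only require the probability of success to exceed the capital, as the conservation theorem does, then a standard theory also gives a lower bound: \emph{over $\PA+\Rfn$, the sentence $c_{2^n}$ has a strategy of size polynomial in $n$, with capital $1-2^{-n}$ and success probability $1$, while every ordinary proof uses at least $2^n$ instances of reflection.}

In this statement $c_i$ is written as $c(\bar i)$, with a binary numeral and one formula $c(x)$ for all finite levels. For the strategy, read $n$-bit strings as numbers below $2^n$, and let $R(x)$ be
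$$(c(x)\to c(x+1))\to c_{2^n}.$$
By induction in $\PA$, at least one string satisfies $R$, so the cost is $1-2^{-n}$. The reflection axiom for $c(\bar r)$ gives the premise of $R(r)$. The only computations to be verified concern numerals and the code of $c(\bar r)$. They take polynomial time and so have proofs of polynomial size.

The lower bound is classical~\cite{boolos}, and follows from Proposition~\ref{chain}. For $m=2^n$, take the chain of $m$ models that ends with a model of $\PA+c_{m-1}+\lnot c_m$. The sentence $c_m$ is false in all of them. An instance $\varphi\to\Diamond\varphi$ can fail only in the first model where $\varphi$ holds. So any set of fewer than $m$ instances holds in one of the models, and does not imply $c_m$.

\textbf{Question}: Is there a commonly studied arithmetical theory where an unconditional exponential speed-up occurs with small capital? Our argument says nothing about the usual list of axioms of $\PA$, and it does not separate any complexity classes.

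\section{Acknowledgements}

The random rule, the conservation theorem and the question about polynomial elimination come from~\cite{shen,brstv}. Iterated consistency goes back to Turing and Feferman, and the use of L\"ob's theorem in place of transfinite induction to Schmerl; see Beklemishev's survey~\cite{beklemishev}. Parts (a) and (b) of Proposition~\ref{iteration} are standard. Part (c) is an arithmetical form of Carruth's bound on the order type of a union of well-ordered sets~\cite{carruth}. For finite $\beta$, Proposition~\ref{chain} is the usual Kripke-style argument behind the results of Boolos~\cite{boolos} and Goryachev (see~\cite{beklemishev}) that compare local reflection with iterated consistency.

Sentences that deny having short proofs are a standard tool, used by Parikh, Friedman and Pudl\'ak, and the reference to a first proof is in the spirit of Rosser's trick. A theory that has all numerical instances of one formula as axioms is used, for a different purpose, in~\cite[Proposition 3.6]{pudlak}. In propositional logic, Pudl\'ak and Thapen~\cite{pt} obtained unconditional separations for a randomized version of resolution. Monroe~\cite{monroe} studies another link between incompressibility axioms and finite consistency: how hard it is for a theory to prove the finite consistency of its extension by such an axiom.

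\end{document}
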